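# ROBUST OPTIMIZATION WITH SUMS OF TWO PSEUDOCONVEX FUNCTIONS: THE ORACLE EXPONENT IS ASYMPTOTICALLY 3n/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation applies to robust optimization problems with $f^\circ$-pseudoconvex constraints, even if only approximate worst cases are available. This class of functions is not closed under addition. We ask how many worst-case evaluations are needed when each constraint is a sum of two Lipschitz $f^\circ$-pseudoconvex functions.

For a fixed, large number $n$ of bounded continuous variables, $n_y$ binary variables and tolerance $\varepsilon\to0$, the answer is $2^{n_y}\varepsilon^{-(3/4+o(1))n}$, where $o(1)\to0$ as $n\to\infty$. The lower bound holds for randomized methods with exact worst cases, and already for an affine function plus an increasing function of one scenario-dependent linear form. The upper bound is attained by an inexact outer approximation method with two-term disjunctive cuts. Only worst-case evaluations are counted.

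*2020 Mathematics Subject Classification.* 90C17, 90C26, 90C11, 90C60, 52C10.

*Key words and phrases.* robust optimization, generalized convexity, outer approximation, oracle complexity, incidence geometry.

## 1. INTRODUCTION

A robust constraint $V(x,y;u)\le0$, $u\in\mathcal U$, can be handled without structural knowledge of $\mathcal U$ if an adversarial solver supplies approximate worst cases. For mixed-integer problems of convex type, this is done by outer approximation in [8]. Kuchlbauer [7] extends the approach to $f^\circ$-pseudoconvex constraints, for which a violated scenario still yields a valid linear cut.

Sums limit this extension in two places. First, pseudoconvexity of the penalized objectives has to be assumed separately [7, Assumption 3.4]. Second, the gas transport application covers one compressor on a cycle, which enters the pressures through monotone functions. Compressors off cycles add linear terms, and the combination is left open because it leaves the pseudoconvex class [7, Section 5]. This raises the question of how far the general method can be extended to sums.

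Two classical bounds frame the answer [9]. For pseudoconvex constraints in $n$ continuous variables, cuts through centers of gravity reach a small tolerance $\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations. For arbitrary Lipschitz constraints, grid search with about $\varepsilon^{-n}$ evaluations is optimal. Centerpoint methods and lower bounds for the mixed-integer convex case are developed in [2].

Our contribution is to show that the exponent for sums of two Lipschitz pseudoconvex functions is $3n/4+o(n)$. Thus one added affine term already costs three quarters of the exponent of grid search, and asymptotically no more. To our knowledge, neither bound was known. Both concern large fixed $n$ and small $\varepsilon$. The lower bound applies to the function class and not to the gas networks of [7], whose nonlinear term depends on one fixed variable.

The closest geometric work concerns points in the unit square, each on a line that stays $\delta$ away from all the other points. Cohen, Pohoata and Zakharov [5] bound their number by $\delta^{-3/2-o(1)}$, and Pohoata [10] shows that this is sharp. Related constructions and Nikodym sets appear in [6]. We need a high-dimensional bound with intersections of two halfspaces in place of lines. From [5] we take the phase-space boxes, the Frostman condition and the high–low comparison of scales, which goes back to Roth. Our lower bound uses digit vectors of constant norm, as in Behrend's construction [3], and the classical lifting of empty spheres to a paraboloid.

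We end this section with the notion of generalized convexity that we use. Here $f^\circ$ and $\partial f$ are Clarke's directional derivative and subdifferential.

**Definition 1.1** ([1]). *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is $f^\circ$-pseudoconvex if $f(x')<f(x)$ implies $f^\circ(x;x'-x)<0$.*

Examples are affine functions and smooth functions with positive derivative composed with a linear form. For every $x$ there is a unit vector $\xi$ with

$$\xi^T(x'-x)\ge0\ \Rightarrow\ f(x')\ge f(x).\tag{1}$$

Indeed, we can normalize any element of $\partial f(x)$. If that element is zero, every unit vector works.

## 2. ROBUST MINLPS WITH SUMS OF PSEUDOCONVEX FUNCTIONS

We study the problem

$$\min\ c_x^Tx+c_y^Ty\quad\text{s.t.}\quad V(x,y;u)\le0\ \ (u\in\mathcal U),\quad x\in[0,1]^n,\quad y\in\{0,1\}^{n_y},\tag{RO}$$

and write $H(x,y)=\sup_{u\in\mathcal U}V(x,y;u)$. Norms $|\cdot|$ are Euclidean.

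**Assumption 2.1.** *$H$ is finite, $|c_x|\le1$, and $V=V_1+V_2$, where each $V_i(\cdot,y;u)$ is $1$-Lipschitz and $f^\circ$-pseudoconvex on $\mathbb R^n$.*

A method knows $c$, $V_1$ and $V_2$, but accesses $\mathcal U$ only through *worst-case evaluations*. Given $(x,y)$ and $\varepsilon_H>0$, an evaluation returns $u\in\mathcal U$ with $V(x,y;u)\ge H(x,y)-\varepsilon_H$.

As in [7, Theorem 4.5], a method *solves* (RO) to tolerance $\varepsilon$ if it correctly claims infeasibility or returns an $\varepsilon$-feasible, $\varepsilon$-optimal point. This is a point of $[0,1]^n\times\{0,1\}^{n_y}$ with $H\le\varepsilon$ whose objective value is at most the optimal value plus $\varepsilon$.

**Theorem 2.2.** *There are absolute constants $C,n_0$ such that the following holds for $n\ge n_0$, $n_y\ge0$ and $0<\varepsilon<\varepsilon_0(n)$.*

*(a) Every randomized method that solves each instance satisfying Assumption 2.1 to tolerance $\varepsilon$ with probability at least $2/3$ needs, in the worst case, at least*
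$$2^{n_y}\,\varepsilon^{-(3n/4-Cn/\sqrt{\log n})}$$
*evaluations. This holds even if evaluations are exact, $\mathcal U$ is finite, $V_1(\cdot;u)$ is affine, and $V_2(x,y;u)=\phi_u(a_u^Tx)$ with $\phi_u$ smooth and $\phi_u'>0$.*

*(b) A deterministic method solves every instance satisfying Assumption 2.1 to tolerance $\varepsilon$ with at most*
$$2^{n_y}\,\varepsilon^{-(3n/4+Cn^{6/7})}$$
*evaluations, each with $\varepsilon_H=\varepsilon/2$.*

Section 3 proves (a). Section 4 establishes a packing bound, from which we derive (b) in Section 5.

## 3. A FAMILY OF HARD INSTANCES

We construct many candidate solutions such that every point of the space can be cut off by a scenario that removes only boundedly many candidates.

Fix integers $a\ge2$ and $K$ with $2^K\ge4a$. Put $B=4a$ and $m=a^K$, and let $N\ge K$. Let $\mathcal C$ be the set of numbers $\sum_{j=1}^{3N+K}d_jB^{-j}$ with digits $d_j\in\{0,\dots,a-1\}$. For $s\in\mathcal C^m$, let $[s]_i$ be the coordinatewise truncation after $i$ digits. All entries of $s-[s]_i$ lie in $[0,B^{-i}/4)$. Hence

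$$[s']_i\ne[s]_i\ \Rightarrow\ |s'-s|\ge\tfrac34B^{-i}.\tag{2}$$

Let $S$ consist of those $s\in\mathcal C^m$ for which, for each $0\le i\le3N$, the $m$ coordinates carry pairwise different words in positions $i+1,\dots,i+K$. Every word of length $K$ then occurs exactly once in each window.

To append a digit, we may choose any permutation within each group of $a$ coordinates that share their last $K-1$ digits. Therefore

$$|S|\ge(a!)^{3Nm/a}\ge(a/3)^{3Nm}.\tag{3}$$

For fixed $s\in S$, put $G_i(s')=|s'-[s]_i|^2-|s-[s]_i|^2$.

**Lemma 3.1.** *Let $s\in S$, $0\le j\le3N$ and $|t|\ge B^{-6N-2}/4$. There is $i\in\{j,\dots,3N\}$ such that $|G_i(s')-t|\ge|t|/2$ for all $s'\in S$ with $[s']_j=[s]_j$.*

*Proof.* Consider $B^{2i}|s'-[s']_i|^2$ for $s'\in S$. If we keep only the first $K$ digits of each tail, its value is independent of $s'$. The remaining digits add at most $mB^{-K}/8\le1/(8B^2)$. Thus

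$$[s']_i=[s]_i\ \Rightarrow\ B^{2i}|G_i(s')|\le1/(8B^2).\tag{4}$$

Otherwise let $\Delta=[s']_i-[s]_i$. Each nonzero entry has $|\Delta_l|\ge B^{-i}$ and contributes at least $\Delta_l^2-|\Delta_l|B^{-i}/2\ge B^{-2i}/2$ to $|s'-[s]_i|^2-|s'-[s']_i|^2$. So

$$[s']_i\ne[s]_i\ \Rightarrow\ B^{2i}G_i(s')\ge3/8.\tag{5}$$

Take the least $i\ge j$ with $B^{2i}|t|\ge1/(4B^2)$. If $[s']_i=[s]_i$, the claim follows from (4). If not, then $i>j$, so $B^{2i}|t|<1/4$, and it follows from (5). ∎

We lift $S$ twice. Put

$$\varphi(s)=B^{2N}|s-[s]_{2N}|^2,\qquad p(s)=(s,|s|^2,\varphi(s)),\qquad \varrho=\frac{B^{-4N}}{100m},$$

and let $P=p(S)\subset[0,m]^{m+2}$.

**Lemma 3.2.** *For every $z\in\mathbb R^{m+2}$ there are affine functions $g,h$ that vanish at $z$, have gradient entries in $[-1,1]$, and satisfy the following. On $P$ we have $g\ge-5m\varrho$, and all but at most $a^{Km}$ points of $P$ have $g\ge\varrho$ or $|h|\ge\varrho$.*

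*Proof.* Write $z=(\bar s,\eta_1,\eta_2)$ and denote the variables by $(s',\eta_1',\eta_2')$. We specify $g_0,h_0$ and set $g=g_0-g_0(z)$ and $h=h_0-h_0(z)$. In cases i)–iii), $g_0=0$.

i) If some $\bar s_l$ has distance more than $\varrho$ from $\mathcal C$, take $h_0=s'_l$. In the other cases, choose $s\in\mathcal C^m$ with $\|s-\bar s\|_\infty\le\varrho$.

ii) If $s\notin S$, two coordinates $l,l'$ agree on a window. Take $h_0=s'_l-s'_{l'}$. Digitwise subtraction gives an expansion with digits of modulus at most $a-1$. Two different such expansions differ in value by at least $B^{-3N-K}/2\ge3\varrho$. The expansion for $s$ vanishes on the window, and that for any $s'\in S$ does not. Hence $|h|\ge\varrho$ on $P$.

From now on $s\in S$. Put $t_1=\eta_1-|s|^2$ and $t_2=\eta_2-\varphi(s)$.

iii) If $|t_1|\ge4m\varrho$, apply Lemma 3.1 with $j=0$ and $t=t_1$. Take
$$h_0=\eta_1'-\eta_1-2[s]_i^T(s'-s).$$
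Then $h_0(p(s'))=G_i(s')-t_1$ has modulus at least $2m\varrho$, while $|h_0(z)|\le m\varrho$.

In the last two cases $|t_1|<4m\varrho$, and we take $g_0=\eta_1'-2s^Ts'+|s|^2$. Then $g_0(p(s'))=|s'-s|^2$ and $|g_0(z)|\le5m\varrho$. So $g\ge-5m\varrho$ on $P$. By (2), $g(p(s'))\ge\varrho$ unless $[s']_{2N}=[s]_{2N}$, and we only need to consider such $s'$.

iv) If $|t_2|\ge4m\varrho$, apply Lemma 3.1 with $j=2N$ and $t=B^{-2N}t_2$. Take
$$h_0=\eta_2'-\eta_2-2B^{2N}([s]_i-[s]_{2N})^T(s'-s).$$
Then $h_0(p(s'))=B^{2N}G_i(s')-t_2$, and we conclude as in iii).

v) If $|t_2|<4m\varrho$, take
$$h_0=\eta_2'-\varphi(s)-2B^{2N}(s-[s]_{2N})^T(s'-s).$$
Then $h_0(p(s'))=B^{2N}|s'-s|^2$ and $|h_0(z)|\le5m\varrho$. By (2), $h(p(s'))\ge\varrho$ unless $[s']_{3N}=[s]_{3N}$. This leaves at most $a^{Km}$ points. ∎

*Proof of Theorem 2.2(a).* Choose $K=\lceil\sqrt{\log_2n}\rceil+2$ and $a=\lfloor(n-2)^{1/K}\rfloor$. Then $2^K\ge4a$, $m+2\le n$ and $m=n(1-O(K/a))$.

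Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ outside $(-1,1)$. With $g,h$ from Lemma 3.2, set

$$W_z=\varrho-g-(5m+1)\varrho\,\psi(h/\varrho).$$

Then $W_z(z)=\varrho$, and $W_z\le0$ at all but $a^{Km}$ points of $P$. For a large constant $\Gamma=\Gamma(n)$, we split

$$W_z=(\varrho-g-\Gamma h)+\big(\Gamma h-(5m+1)\varrho\,\psi(h/\varrho)\big).$$

The first summand is affine. The second is a smooth function of $h$ with positive derivative.

We regard $W_z$ as a function of $x$ by inserting $m(x_1,\dots,x_{m+2})$, and identify $P$ with a subset of $[0,1]^n$. After multiplication by a constant $c_n>0$, both summands are $1$-Lipschitz. Let $N$ be maximal with $c_n\varrho>\varepsilon$. By compactness, finitely many of the open sets $\{c_nW_z>\varepsilon\}$ cover the cube.

For each of these $z$ and each $\hat y\in\{0,1\}^{n_y}$, form the scenario

$$c_nW_z(x)-\Gamma'\Big(\sum_{\hat y_i=0}y_i+\sum_{\hat y_i=1}(1-y_i)\Big),$$

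where $\Gamma'$ bounds all chosen $c_nW_z$ on the cube. Let $\mathcal U_0$ consist of these scenarios and the zero function. At every point of $[0,1]^n\times\{0,1\}^{n_y}$, some scenario exceeds $\varepsilon$. Each scenario is violated by at most $a^{Km}$ candidates $q\in P\times\{0,1\}^{n_y}$.

For each candidate $q$, consider the feasible instance with zero objective and $\mathcal U_q=\{u\in\mathcal U_0:V(q;u)\le0\}$. Evaluations return the first exact maximizer in a fixed ordering of $\mathcal U_0$.

Fix the random choices of a method with at most $T$ evaluations, and run it on $\mathcal U_0$. Record the returned scenarios and, if it outputs a point, one scenario exceeding $\varepsilon$ there. If $q$ satisfies all recorded scenarios, the run on $\mathcal U_q$ is identical and its output is wrong. Averaging over $q$ and the random choices gives

$$(T+1)a^{Km}\ge\tfrac23\,2^{n_y}|P|.$$

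By (3), $|P|$ is at least a constant depending on $n$ times $\varepsilon^{-\alpha}$, where

$$\alpha=\frac{3m}{4}\cdot\frac{\log(a/3)}{\log(4a)}=\frac{3n}4-O\Big(\frac n{\sqrt{\log n}}\Big).$$

Increasing $C$ absorbs the constants for small $\varepsilon$. ∎

## 4. A PACKING BOUND FOR TWO-TERM CUTS

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for large $n$ and $\delta<\delta_0(n)$. Let $x_1,\dots,x_N\in[0,1]^n$ and unit vectors $\xi_j^1,\xi_j^2$ satisfy*
$$\min_{i=1,2}\,(\xi_j^i)^T(x_{j'}-x_j)<-\delta\qquad(j\ne j').$$
*Then $N\le\delta^{-3n/4-Cn^{6/7}}$.*

We study the joint distribution of the two inner products. In a suitably rescaled counterexample, it has a smooth density that vanishes along a ray. We show that the zero at the origin must have high order, while a counting argument shows that it has low order. Both steps use a scalar version of the result, which we prove first.

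**Conventions.** Put $\gamma=C_0n^{6/7}$, where $C_0$ is a large absolute constant and $n$ is large in terms of $C_0$. Constants in $O(\cdot)$ depend on neither of them.

We let $\delta\to0$ along a sequence, and pass to subsequences so that all exponents converge. We write $X\lesssim Y$ for $X\le\delta^{-o(1)}Y$, uniformly over the boxes or sets concerned. This absorbs logarithms and constants depending on $n$.

**Flags and boxes.** Let $k\in\{1,2\}$. A *flag* is a triple $\omega=(x,v,A)\in\mathbb R^n\times\mathbb R^k\times\mathbb R^{k\times n}$. Put $D(\omega,\omega')=v'-v-A(x'-x)$. Then

$$D(\omega,\omega'')=D(\omega,\omega')+D(\omega',\omega'')+(A'-A)(x''-x').\tag{6}$$

Let $\mathbb B$ be the unit ball of $\mathbb R^k$. A *shape* $(r,E)$ consists of $r\in(0,1]$ and an ellipsoid $E=T\mathbb B\subseteq\mathbb B$. The *box* of this shape centered at $\omega_0$ is

$$Q=\{\omega:\ |x-x_0|\le r,\ \text{all columns of }A-A_0\text{ lie in }E,\ D(\omega_0,\omega)\in rE\}.$$

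Its *type* is $\tau=(\tau_0,\tau_1)=(\log_\delta r,\log_\delta|\det T|)$, and its *depth* is $|\tau|=\tau_0+\tau_1$. In an *enlarged* box, the three bounds are multiplied by a constant depending on $n$.

*Zooming* into $Q$ is the map

$$\omega\mapsto\big((x-x_0)/r,\ (rT)^{-1}D(\omega_0,\omega),\ T^{-1}(A-A_0)\big).$$

It replaces $D$ by $(rT)^{-1}D$. Preimages of boxes are boxes, and types add. Unless stated otherwise, we choose $T$ lower triangular with positive diagonal. Zooming turns enlarged boxes into bounded sets. With (6), this gives two facts.

- If two enlarged boxes of the same shape meet, each lies in a further enlargement of the other.
- Replace the third condition of an enlarged box by $D(\omega_0,\omega)\in W$, where $W\supseteq rE$ is symmetric and convex. The resulting set is covered by $\lesssim\operatorname{vol}W/\operatorname{vol}(rE)$ boxes of shape $(r,E)$.

A *measure* $\mu$ has finitely many atoms, possibly at the same flag, has mass $\lesssim1$, and is supported in a bounded set independent of $\delta$. We write $\mu^2=\mu\times\mu$, and $\mu^Q$ for the zoomed restriction to $Q$.

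**Definition 4.2.** *Let $\lambda=(\lambda_0,\lambda_1)$, $\sigma(\lambda)=\lambda_0+\lambda_1-n$ and $L>0$.*

- *$\mu$ is $(\lambda,L)$-Frostman if $\mu(Q)\lesssim\delta^{\lambda\cdot\tau(Q)}$ for all boxes of depth at most $L$.*
- *$\mu$ has a hole at depth $L$, with constant $c>0$, if for some $w=\delta^{L+o(1)}$,*
$$\mu^2\{|D_1|\le w,\ D_2\ge\delta^c\}\lesssim\delta^cw.$$
*For $k=1$, the condition on $D_2$ is omitted.*
- *$\mu$ is $\lambda$-deficient if both properties hold for a common $L$.*

**Comparison of scales.** Let $M(w)$ be the largest $\mu$-mass of a set on which $x$ lies in a ball of radius $w$. For a unit vector $\theta\in\mathbb R^k$, define $M_\theta(w)$ likewise with $A^T\theta$ in place of $x$. By the covering fact, a $(\lambda,L)$-Frostman measure satisfies

$$M(w)\lesssim w^{\lambda_0-2},\qquad M_\theta(w)\lesssim w^{\lambda_1-1}\qquad(\delta^L\le w\le1).\tag{7}$$

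If its mass is $\gtrsim1$, covering the support also shows $\lambda_0,\lambda_1\le n+2$.

We use the double large sieve [4, Lemma 2.4]. For finitely supported complex measures $\pi$ on $[-X,X]^n$ and $\pi'$ on $[-Y,Y]^n$, it gives

$$\Big|\iint e^{2\pi i\alpha^Tx}\,d\pi\,d\pi'\Big|^2\le C_n(1+XY)^n\,|\pi|^2\{\|\alpha-\alpha'\|_\infty\le1/Y\}\;|\pi'|^2\{\|x-x'\|_\infty\le1/X\}.$$

Let $\mu_1,\mu_2\le\mu$ and let $b$ be any $\mathbb R^k$-valued function on the atoms. Let $S(\xi)$ be the Fourier transform of the distribution of $D(\omega,\omega')+b(\omega)$ under $\mu_1\times\mu_2$. The only term of the phase that involves both flags is $(A^T\xi)^Tx'$. Hence

$$|S(\theta/w)|^2\lesssim w^{-n}M(w)M_\theta(w)\qquad(0<w\le1).\tag{8}$$

Fix an even smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put
$$I(w)=w^{-1}\iint\chi\big((D_1+b_1)/w\big)\,d\mu_1\,d\mu_2.$$

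**Lemma 4.3.** *Suppose that, for the first coordinate vector $\theta$,*

$$M(w)M_\theta(w)\lesssim w^{n+8}\qquad(\delta^L\le w\le1).\tag{9}$$

*This holds, in particular, if $\mu$ is $(\lambda,L)$-Frostman with $\sigma(\lambda)\ge11$.*

*(a) $|I(w)-I(w')|\lesssim w^2$ for $\delta^{L+o(1)}\le w'\le w\le1$.*

*(b) A hole at depth $L$ with constant $c$ yields a hole with $w=\delta^{L'}$ at every depth $L'\in(0,L)$. Its constant depends only on $n,c,L'$.*

*(c) For $k=1$, such a hole yields $\mu^2\{|D|\le\delta^t\}\lesssim\delta^{3t}$ for $0<t<\min\{L,c/2\}$.*

*Proof.* By (8), (9) and monotonicity of $M$ and $M_\theta$,
$$|S(\xi\theta)|\lesssim(1+|\xi|)^{-4}(1+\delta^L|\xi|)^{n/2+4}\qquad(\xi\in\mathbb R).$$
As $\hat\chi$ is even and rapidly decreasing, $|\hat\chi(w\xi)-\hat\chi(w'\xi)|\le C_J(w\xi)^2(1+w'|\xi|)^{-J}$ for every $J$. Since $I(w)=\int\hat\chi(w\xi)S(\xi\theta)\,d\xi$, we obtain (a). This implies (c), and (b) for $k=1$.

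For $k=2$, let $0<c'<c$. Partition the support into $\delta^{-O(n)c'}$ cubes such that $D$ varies by at most $\delta^{c'}/2$ on each product of two cubes. Every product that meets $\{D_2\ge\delta^{c'}\}$ lies in $\{D_2\ge\delta^c\}$. Summing (a) over these products gives

$$\mu^2\{|D_1|\le\delta^{L'},\ D_2\ge\delta^{c'}\}\lesssim\delta^{L'}\big(\delta^c+\delta^{2L'-O(n)c'}\big).$$

Take $c'$ small. ∎

**Lemma 4.4.** *Let $\mu$ be $\lambda$-deficient with $\sigma(\lambda)\ge11$. There are $L,c>0$ such that $\mu$ is $(\lambda,2L)$-Frostman and the following holds. If $Q$ is an enlarged box of depth at most $c/2$, every measure bounded by $\delta^{-c/2}\mu^Q$ has a hole at depth $L$ with constant $c$.*

*Proof.* By Lemma 4.3(b), we may assume a hole with $w=\delta^L$ and constant $2c<L$. Let $\tilde D=(rT)^{-1}D$. Since $T$ is lower triangular, $|\tilde D_1|\le\delta^L$ and $\tilde D_2\ge\delta^c$ imply $|D_1|\le\delta^L$ and $D_2\ge\delta^{3c/2}-\delta^L\ge\delta^{2c}$. ∎

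In particular, for all $Q$ of sufficiently small depth,

$$\mu_Q:=\delta^{-\lambda\cdot\tau(Q)}\mu^Q\tag{10}$$

is $(\lambda,L)$-Frostman and has a hole at depth $L$, with the same $L$ and $c$.

**Crossing boxes.** The next lemma finds two families of almost maximally filled boxes. One family is finer in $x$, and the other is finer in $A$.

**Lemma 4.5.** *Let $30\le\gamma_k\le n$, $0<\zeta\le\gamma_k/100$ and $\kappa=\gamma_k/(100n^2)$. Suppose that some measure of mass $\gtrsim1$ is deficient with $\sigma\ge\gamma_k$.*

*Then there are $\lambda\in[0,n+2]^2$ with $\sigma(\lambda)\ge\gamma_k/2$ and a $\lambda$-deficient probability measure $\mu$ with the following property. For every small $s>0$ there are $h\in[\kappa\zeta s,5s]$, shapes $(r^\pm,E^\pm)$ of types $\tau^\pm$ and depth at most $2s$, and two families $\mathcal F^\pm$, each of pairwise disjoint sets. With $e=\zeta h+4(k-1)s$, they satisfy:*

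*(i) $\tau_0^+-\tau_0^-\ge2h/5$ and $\tau_1^--\tau_1^+\ge2h/5$.*

*(ii) Each $F\in\mathcal F^\pm$ lies in an enlarged box of shape $(r^\pm,E^\pm)$, and $\mu(F)\gtrsim\delta^{\lambda\cdot\tau^\pm+e}$.*

*(iii) $\bigcup\mathcal F^-\subseteq\bigcup\mathcal F^+$ and $\mu(\bigcup\mathcal F^-)\gtrsim\delta^e$.*

*Proof.* Let $\mathcal L$ be the set of $\lambda$ with $\sigma(\lambda)\ge\gamma_k/2$ that admit a $\lambda$-deficient measure of mass $\gtrsim1$ along some sequence $\delta\to0$. Then $\mathcal L\subseteq[0,n+2]^2$. Put
$$\Phi(\lambda)=\sigma(\lambda)+\kappa(\lambda_0-\lambda_1)^2.$$
Choose $\lambda\in\mathcal L$ with $\Phi(\lambda)\ge\gamma_k$ and $\Phi(\lambda)>\sup_{\mathcal L}\Phi-\kappa\zeta^2$. Then $\sigma(\lambda)\ge0.96\gamma_k$. Let $\mu$ be a corresponding probability measure, and take $L$ from Lemma 4.4.

Set $\eta=2\kappa(\lambda_0-\lambda_1)$, so $|\eta|\le1/25$. Define

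$$\lambda^\pm=\lambda\pm\zeta(1-\eta,-1-\eta)-\kappa\zeta^2(1,1),\qquad \ell(\tau)=\tau_0-\tau_1-\eta(\tau_0+\tau_1).$$

Expanding gives $\Phi(\lambda^\pm)=\Phi(\lambda)+2\kappa\zeta^2$. Hence $\lambda^\pm\notin\mathcal L$. Put

$$\Lambda^\pm(\tau)=\lambda^\pm\cdot\tau-10\zeta\max\{|\tau|-s,0\}.$$

Fix a sign and a set $Z$ with $\mu(Z)\ge1/4$. Among boxes of depth at most $2L$, let $Q$ maximize $\mu(Z\cap Q)\delta^{-\Lambda^\pm(\tau(Q))}$ up to a factor two. Boxes of depth zero show that this quantity is $\gtrsim1$. Comparing with the Frostman bound, $\tau=\tau(Q)$ satisfies

$$\pm\ell(\tau)\ge\kappa\zeta|\tau|+10\max\{|\tau|-s,0\}-o(1).\tag{11}$$

In particular, $|\tau|\le2s$.

We claim that $|\tau|\ge s-o(1)$, uniformly in $Z$. Otherwise $|\tau|\le s-s'$ along a subsequence, for some $s'>0$. Zoom $\mu|_{Z\cap Q}$ and normalize it to mass one. By maximality, this measure is $(\lambda^\pm,s')$-Frostman. It is also $(\lambda^\pm-10\zeta(1,1),L)$-Frostman, and these exponents have $\sigma\ge0.75\gamma_k\ge11$. The normalizing factor is $\lesssim\delta^{-O(n)s}$. For small $s$, Lemmas 4.4 and 4.3(b) therefore give a hole at depth $s'$. So $\lambda^\pm\in\mathcal L$, a contradiction.

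For each sign, start with the whole support and repeatedly remove such a piece $Z\cap Q$, until less than $1/4$ of the mass remains. At least half of the mass lies in pieces of both signs.

Round $r$ and the semi-axes to powers of two and, if $k=2$, the axis angle to a multiple of $\delta^{2s}$. This only enlarges the boxes, and leaves $\lesssim\delta^{-2(k-1)s}$ shapes. So there is one shape for each sign such that the set $Z_*$ covered by pieces of both chosen shapes has mass $\gtrsim\delta^{4(k-1)s}$.

Let $\mathcal F^+$ be the $+$ pieces of the chosen shape. Let $\mathcal F^-$ consist of the sets $F\cap Z_*$, where $F$ is a $-$ piece of the chosen shape with $\mu(F\cap Z_*)\ge\mu(F)\mu(Z_*)/2$. These sets carry at least half of the mass of $Z_*$, which gives (iii).

Put $h^\pm=\pm\ell(\tau^\pm)$ and $h=h^++h^-$. In the limit, (11) gives
$$h^\pm\ge\kappa\zeta s+10(|\tau^\pm|-s),\qquad|\tau^\pm|\ge s.$$
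Since $\Lambda^\pm(\tau^\pm)\le\lambda\cdot\tau^\pm+\zeta h$, we obtain (ii). Finally, $\Delta=\tau^+-\tau^-$ satisfies $\ell(\Delta)=h$ and $|\Delta_0+\Delta_1|\le h/10$. Thus $\Delta_0-\Delta_1\ge0.99h$, and (i) follows. ∎

In this situation, let $E\subseteq\mathbb B$ be an ellipsoid comparable to $E^-+E^+$ up to constant factors, and put

$$t=\min\{\tau_0^+-\tau_0^-,\ (\tau_1^--\tau_1^+)/k\}\in[h/5,2s].$$

Call a pair of flags *close* if $D\in\delta^{t-o(1)}r^-E$.

**Lemma 4.6.** *Suppose that the close pairs in each $F\in\mathcal F^-$ have measure $\gtrsim\delta^{e'}\mu(F)^2$. Then some enlarged box $Q$ of shape $(r^-,E)$ satisfies*
$$\mu_Q^2\{|D|\le\delta^{t-o(1)}\}\gtrsim\delta^{2t+e'+O(e)}.$$

*Proof.* Let $E^\vee\subseteq E^-\cap E^+$ be an ellipsoid comparable to this intersection. Let $\tau^\wedge$ and $\tau^\vee$ be the types of $(r^-,E)$ and $(r^+,E^\vee)$. Simultaneous diagonalization of $E^\pm$ shows that $\tau^\wedge+\tau^\vee=\tau^-+\tau^++o(1)$. Put $m_0=\delta^{\lambda\cdot\tau^\wedge}$.

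For $F^\pm\in\mathcal F^\pm$, we cover $F^-\cap F^+$ by boxes of shape $(r^+,E^\vee)$. Apply the covering fact with $W$ a constant multiple of $r^-E^-\cap r^+E^+$. The number of boxes is $\lesssim\delta^{-t}$ for $k=1$ and $\lesssim\delta^{-O(s)}$ for $k=2$. In both cases,

$$\mu(F^-\cap F^+)\lesssim\delta^{\lambda\cdot\tau^\vee-t-O(e)}.\tag{12}$$

Let $U(F^-)$ be the union of the members of $\mathcal F^+$ that meet $F^-$. By (ii), (iii) and (12), it has mass $\gtrsim m_0\delta^{t+O(e)}$. It lies in an enlarged box of shape $(r^-,E)$. Take a maximal disjoint subfamily of these unions and enlarge their boxes further. This gives $\lesssim m_0^{-1}\delta^{-t-O(e)}$ enlarged boxes such that each $U(F^-)$ lies in one of them.

Now count triples $(\omega,\omega_*,\omega')$, where $(\omega,\omega_*)$ is a close pair in some $F^-$ and $\omega_*,\omega'$ lie in the same $F^+$. Their measure is
$$\gtrsim\delta^{\lambda\cdot(\tau^-+\tau^+)+e'+O(e)}.$$
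By (6) and $r^+\lesssim\delta^tr^-$, the pair $(\omega,\omega')$ is close. Given this pair, $\omega_*$ is confined to one set $F^-\cap F^+$. By (12), the resulting pairs have measure $\gtrsim m_0\delta^{t+e'+O(e)}$.

Each such pair lies in some $U(F^-)$. So one of our enlarged boxes contains close pairs of measure $\gtrsim m_0^2\delta^{2t+e'+O(e)}$. ∎

**The scalar case.** The following is a higher-dimensional counterpart of [5, Theorem 1.9], with a constant that we do not optimize.

**Proposition 4.7.** *For $k=1$, no measure of mass $\gtrsim1$ is $\lambda$-deficient with $\sigma(\lambda)\ge30$.*

*Proof.* Otherwise apply Lemma 4.5 with $\gamma_1=30$ and small $s$. All pairs in $F\in\mathcal F^-$ are close, so Lemma 4.6 applies with $e'=0$. Lemma 4.3(c), applied to (10), gives $3t\le2t+O(e)$. As $e=\zeta h\le5\zeta t$, this fails for a small absolute constant $\zeta$. ∎

**Corollary 4.8.** *Let $k=1$, and let $\mu$ be $(\lambda,L)$-Frostman with $\lambda\in[0,n+2]^2$, $\sigma(\lambda)\ge\gamma/4$ and mass $\gtrsim\delta^e$. Let $|b|\le\delta^{t_0}$, where $16e/\gamma<\min\{t_0,L/2\}$. Then*
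$$\mu^2\{|D(\omega,\omega')+b(\omega)|\le\delta^t\}\gtrsim\delta^{t+O(ne/\gamma)}\qquad(0<t\le L/2).$$

*Proof.* Put $\lambda'=\lambda-\frac\gamma{16}(1,1)$. Among boxes of depth at most $L$, let $Q$ maximize $\mu(Q)\delta^{-\lambda'\cdot\tau(Q)}$ up to a factor two. The maximum is $\gtrsim\delta^e$. Hence $Q$ has depth at most $16e/\gamma+o(1)$, and $\mu(Q)\gtrsim\delta^{O(ne/\gamma)}$.

By maximality, the probability measure $\tilde\mu=\mu^Q/\mu(Q)$ is $(\lambda',L/2)$-Frostman, and $\sigma(\lambda')\ge30$. The rescaled function $\tilde b$ is bounded by a positive power of $\delta$.

It suffices to show $\tilde\mu^2\{|D+\tilde b|\le\delta^t\}\gtrsim\delta^t$. Otherwise the left side is at most $\delta^{t+c}$ along a subsequence, for some $c>0$. Lemma 4.3(a) then gives $\tilde\mu^2\{|D+\tilde b|\le2w\}\lesssim w^3$ for $w=\delta^{t'}$ and all small $t'>0$. For such $t'$ we have $|\tilde b|\le w$, so $\tilde\mu$ has a hole at depth $t'$. This contradicts Proposition 4.7. ∎

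**The case of two components.** We first show that a hole forces a zero of high order.

**Lemma 4.9.** *There is an absolute constant $c_2>0$ with the following property. Let $k=2$, and let $\mu$ be $(\lambda,L)$-Frostman with $\lambda\in[0,n+2]^2$ and $\sigma(\lambda)\ge\gamma/2$. Suppose that $\mu$ has a hole at depth $L$ with constant $c$. Then, for all $t>0$ below a threshold depending only on $n,L,c$,*
$$\mu^2\{|D|\le\delta^t\}\lesssim\delta^{c_2\gamma^2t/n}.$$

*Proof.* Let $c_1>0$ be a small absolute constant, $w=\delta^t$ and $w'=w^{c_1\gamma/n}$. We first prove

$$\mu^2\{|D_1|\le2w,\ D_2\ge w'\}\lesssim w^{c_1\gamma}.\tag{13}$$

Suppose this fails. Partition the support into $(w')^{-O(n)}$ cubes as in Lemma 4.3. There are then cubes $U,U'$ with $D_2\ge w'/2$ on $U\times U'$, such that
$$G=\{(\omega,\omega')\in U\times U':|D_1|\le2w\}$$
has measure $\gtrsim\delta^e$, where $e=O(c_1\gamma t)$.

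Assign to $g=(\omega,\omega')\in G$ the scalar flag $(x',v_1',A_1)$, where $A_1$ is the first row of the matrix of $\omega$. By (7), this turns $\mu^2|_G$ into a $((\lambda_0-2,\lambda_1-1),L)$-Frostman measure. Put $b(g)=D_1(\omega,\omega')$. For a second pair $\bar g=(\bar\omega,\bar\omega')$,

$$D(g,\bar g)+b(g)=D_1(\omega,\bar\omega').$$

For small $c_1$, Corollary 4.8 applies with $t_0=t/2$. Integrating out $\omega'$ and $\bar\omega$ gives

$$\mu^2\{(\omega,\bar\omega')\in U\times U':|D_1|\le\delta^{L/2}\}\gtrsim\delta^{L/2+O(nt)}.$$

For small $t$, this contradicts the hole at depth $L/2$ from Lemma 4.3(b). So (13) holds.

Let $\rho$ be the distribution of $D$ under $\mu^2$, convolved with a smooth probability density supported at scale $\delta^L$. By (7), (8) and Fourier inversion, its derivatives up to order $J=\lfloor\gamma/5\rfloor$ are $\lesssim1$. The same holds for the nonnegative function
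$$R(u)=\int_{|v|\le3w/2}\rho(v,u)\,dv.$$
By (13), $\int_{2w'}^{3w'}R\lesssim w^{c_1\gamma}$.

On $[-3w',3w']$, the function $R$ differs by $\lesssim(w')^J$ from a polynomial of degree less than $J$. On such polynomials, the $L^1$-norms over $[2w',3w']$ and $[-3w',3w']$ are equivalent, with a constant depending only on $J$. Hence

$$\mu^2\{|D|\le w\}\le\int_{-3w'}^{3w'}R\lesssim w^{c_1\gamma}+w^{c_1\gamma J/n}.$$

The claim follows with $c_2=c_1/6$. ∎

**Proposition 4.10.** *For $k=2$, no measure of mass $\gtrsim1$ is $\lambda$-deficient with $\sigma(\lambda)\ge\gamma$.*

*Proof.* Otherwise apply Lemma 4.5 with $\gamma_2=\gamma$, $\zeta=\kappa^{-1/2}=10n/\sqrt\gamma$ and small $s$. Then
$$e\le h\big(\zeta+4/(\kappa\zeta)\big)=O(tn/\sqrt\gamma).$$

Choose coordinates in $\mathbb R^2$ in which $E$ is the unit disc and $E^-$ has semi-axes $w_1\le w_2=O(1)$ along the coordinate axes. Since $w_1w_2\lesssim\delta^{2t}$, we have $w_1\lesssim\delta^t$. Zoom into the box of $F\in\mathcal F^-$ along these axes. A pair in $F$ is then close whenever $|D_2|\le\delta^t$.

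Multiply the zoomed measure on $F$ by $\delta^{-\lambda\cdot\tau^-}$, and keep only the second rows of $v$ and $A$. This scalar measure has mass $\gtrsim\delta^e$. By the covering fact, it is $((\lambda_0-1,\lambda_1),L)$-Frostman. Corollary 4.8 with $b=0$ gives the hypothesis of Lemma 4.6 with $e'=t+O(ne/\gamma)$.

Comparing Lemma 4.6 with Lemma 4.9, applied to (10), yields

$$c_2\gamma^2/n\le3+O(n^2\gamma^{-3/2}).$$

This is false for $\gamma=C_0n^{6/7}$ with $C_0$ large. ∎

*Proof of Theorem 4.1.* Put $\beta=(n+\gamma)/4$, and suppose that $N\ge\delta^{-3\beta-1}$ along a sequence $\delta\to0$. Let $Z$ be the set of flags $(x_j,0,A_j)$, where $A_j$ has rows $-\xi_j^1,-\xi_j^2$. Distinct flags of $Z$ satisfy

$$\min\{D_1,D_2\}<-\delta.\tag{14}$$

For a box of shape $(r,E)$, let $a_1\ge a_2$ be the semi-axes of $rE$, each replaced by $\delta$ if it is smaller. Put $\operatorname{val}(Q)=(a_1^2a_2/\delta^3)^\beta$.

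Let $Q_0$, of shape $(r,T\mathbb B)$, maximize $|Z\cap Q|/\operatorname{val}(Q)$ up to a factor two. Boxes of depth zero show that

$$|Z\cap Q_0|\gtrsim\delta^{-1}\operatorname{val}(Q_0).\tag{15}$$

From now on, $a_1,a_2$ refer to $Q_0$. Let $\mu$ be the zoomed uniform probability measure on $Z\cap Q_0$. For a box $Q$ with preimage $Q'$ under the zoom,

$$\mu(Q)\lesssim\operatorname{val}(Q')/\operatorname{val}(Q_0).\tag{16}$$

i) Suppose that $a_2=\delta^{1-L+o(1)}$ with $L>0$. By (16), $\mu$ is $((3\beta,\beta),L/2)$-Frostman, and $\sigma(3\beta,\beta)=\gamma$.

Put $w_*=\delta/(rT_{11})\in[\delta,\delta/a_2]$ and $\tilde D=(rT)^{-1}D$. If $|\tilde D_1|\le w_*$, then $|D_1|\le\delta$. By (14), either the flags coincide or $D_2<0$. As $(rT)^{-1}$ has positive diagonal and norm $1/a_2$, both cases give $\tilde D_2\le\delta/a_2$. So $\mu$ has a hole at scale $w_*$ with constant $L/2$.

We verify (9) down to this scale. Let $w_*\le w\le1$. For the shape $(w,\mathbb B)$, the right side of (16) is
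$$\lesssim\big(w^2\max\{w,\delta/a_2\}\big)^\beta.$$
Next consider the shape $(1,\operatorname{diag}(w,1)\mathbb B)$. Both rows of the inverse of $rT\operatorname{diag}(w,1)$ have norm at most $1/\delta$. The new semi-axes are therefore at least $\delta/\sqrt2$, are at most $a_1$, and have product $wa_1a_2$. So the right side of (16) is
$$\lesssim\big(w\min\{1,wa_2/\delta\}\big)^\beta.$$

The product of the two bounds is $w^{4\beta}$. By covering, the left side of (9) is $\lesssim w^{n+\gamma-3}$. Lemma 4.3(b) now gives a hole at depth $L/2$, contradicting Proposition 4.10.

ii) Suppose that $a_2=\delta^{1-o(1)}$. Here we only use $|D|>\delta$ for distinct flags, so we may assume that $T$ is diagonal.

Cover $Q_0$ by $\delta^{-o(1)}$ boxes whose ellipsoid is shrunk by a factor $\delta^{o(1)}$. Choose this factor so that, within each box, every component of $D$ belonging to a semi-axis $a_i=\delta^{1-o(1)}$ has modulus at most $\delta/2$. Replace $Q_0$ by the fullest of these boxes. This preserves (15) and (16).

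If also $a_1=\delta^{1-o(1)}$, the box contains only one flag of $Z$, contradicting (15). So $a_1=\delta^{1-L+o(1)}$ with $L>0$. Keep only the row belonging to $a_1$. By (16) and covering, the resulting scalar measure is $((2\beta-1,2\beta),L)$-Frostman.

Distinct flags have rescaled $|D|>w:=\delta/(2a_1)$. By (15), the pairs of equal flags have measure $\lesssim\delta w$. This is a hole at depth $L$, contradicting Proposition 4.7.

Hence $N<\delta^{-3(n+\gamma)/4-1}$ for all small $\delta$. ∎

## 5. AN INEXACT OUTER APPROXIMATION ALGORITHM WITH TWO-TERM CUTS

Put $\delta=\varepsilon/8$, and let $N_\delta$ be the bound in Theorem 4.1. For a point $p$ and unit vectors $\xi^1,\xi^2$, define the wedge

$$W(p,\xi^1,\xi^2)=\{x:(\xi^i)^T(x-p)\ge-\delta,\ i=1,2\}.$$

Removing a wedge imposes a disjunction of two linear inequalities. The next lemma supplies the counterpart of a centerpoint for such cuts.

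**Lemma 5.1.** *Every nonempty finite set $P\subset[0,1]^n$ contains a point $p$ such that every wedge at $p$ contains at least $|P|/(2N_\delta)$ points of $P$.*

*Proof.* For each $p\in P$, choose a wedge at $p$ with the fewest points of $P$. Let $q$ be the largest of these counts. Join two points if either lies in the wedge of the other. This graph has average degree at most $2q-2$. By Turán's theorem, it has an independent set of size at least $|P|/(2q)$. Theorem 4.1 bounds this size by $N_\delta$. ∎

Let $P_0\subset[0,1]^n$ be a grid of at most $C_n\delta^{-n}$ points such that every point of the cube is within distance $\delta$ of $P_0$.

---

**Algorithm 1** OA with two-term cuts and inexact worst cases

For each $y\in\{0,1\}^{n_y}$, set $P:=P_0$ and repeat the following steps until $P$ is empty.

1. Choose $p\in P$ as in Lemma 5.1.
2. Obtain a worst case $u$ at $(p,y)$ with $\varepsilon_H=\varepsilon/2$.
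3. If $V(p,y;u)>\varepsilon/2$, choose $\xi^i$ by (1) for $V_i(\cdot,y;u)$ at $p$, for $i=1,2$.
4. Otherwise record $(p,y)$, and choose $\xi^1=\xi^2$ by (1) for $x\mapsto c_x^Tx$.
5. Set $P:=P\setminus W(p,\xi^1,\xi^2)$.

Return a recorded point with the least objective value. If there is none, claim infeasibility.

---

*Proof of Theorem 2.2(b).* Every recorded point has $H\le\varepsilon$. Let $(x,y)$ be feasible, and consider the iteration for $y$ that removes a grid point within distance $\delta$ of $x$. In this iteration, $(\xi^i)^T(x-p)\ge-2\delta$ for $i=1,2$.

If step 3 was used, apply (1) at $x+2\delta\xi^i$ and use the Lipschitz bound. This gives $V_i(x,y;u)\ge V_i(p,y;u)-2\delta$. Hence $V(x,y;u)>\varepsilon/2-4\delta=0$, which is impossible.

So step 4 was used. Then $(p,y)$ was recorded, and $c_x^Tp\le c_x^Tx+2\delta$. This proves that the output is correct.

By Lemma 5.1, each $y$ needs at most $1+2N_\delta\log|P_0|$ evaluations. For small $\varepsilon$, increasing $C$ absorbs the logarithm and the constants. ∎

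## 6. CONCLUSION

We determined the leading term of the oracle exponent for robust constraints that are sums of two Lipschitz pseudoconvex functions. Outer approximation with approximate worst cases extends to this class if linear cuts are replaced by two-term disjunctions. In high dimension, however, the logarithmic dependence on the tolerance is lost for every method. The exponent is $3n/4+o(n)$, already for an affine function plus an increasing function of a scenario-dependent linear form.

Several questions remain. Our lower-order terms do not match, and they are too large to be informative in small dimensions. We have not treated three or more summands, or the cost of selecting the query points. Finally, the lower bound shows that an efficient method for the combined gas transport model must use more than the additive form of its constraints, for instance that all scenarios share the same nonlinear variable.
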